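\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}
\newcommand{\FSP}{\mathrm{FSP}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\tilde\beta}

\begin{document}

\title{\Large\bf Discovering effects smaller than their standard errors\\ in multivariate regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint estimation in multivariate regression aims to replace the marginal error variance of each response by its conditional variance, which can be far smaller. This gain rests on sparsity, and no test of a single coefficient that is valid for all coefficient matrices can retain it. We show that a false discovery rate guarantee can. For an arbitrary error covariance matrix and an arbitrary coefficient matrix with at most $n^2$ nonzero rows, we determine up to constants the sample size $n$ at which a given fraction of the signs can be discovered by a rule that controls the directional false discovery rate at every parameter value. A polynomial-time procedure attains this sample size whenever its pilot estimate is accurate, and it is valid in finite samples whatever the pilot does. For $m$ nonzero coefficients in sparse rows, unit marginal variances and conditional variances of order $1/\omega$, the minimax threshold for the squared signal is $n^{-1}(\omega^{-1}\log p+m^{-1/2})$. Almost all signs can therefore be discovered even though every effect is a vanishing multiple of its standard error, a regime in which the Benjamini--Hochberg procedure and every knockoff filter have only trivial power. The exact limiting optimal power at the boundary $m^{-1/2}$ is also derived.
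\end{abstract}

\section{Introduction}

Responses that are regressed on the same covariates often have strongly dependent errors. Since Zellner (1962), the main reason for modelling this dependence has been to find effects that separate regressions miss. Wang (2013) makes the target explicit. He regresses each response on the covariates and on the residuals of the other responses, so that its noise level falls from the marginal variance $\sigma_{kk}$ to the conditional variance $1/\omega_{kk}$, and he seeks the signs of the coefficients at this lower level. The adjustment has a known danger: an overlooked effect on one response reappears as a spurious effect on the responses correlated with it (Aschard et al., 2015). Sparsity and minimum signal conditions exclude this danger by assumption. Without them, the Cram\'er--Rao bound for each coefficient involves $\sigma_{kk}$ and not $1/\omega_{kk}$. One is led to ask how much of the gain can be reported with an error guarantee that holds for every coefficient matrix.

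The literature offers either the gain or the guarantee. Rothman et al.\ (2010), Chen and Banerjee (2017) and Molstad (2022) exploit dependent errors in estimation, as do Hall and Jin (2010), Fan et al.\ (2012) and Kotekal and Gao (2023) in mean problems. These methods rely on sparsity or similar structure. Benjamini and Yekutieli (2001), Barber and Cand\`es (2015, 2019), Cand\`es et al.\ (2018), Fithian and Lei (2022) and Wang and Ramdas (2022) control the false discovery rate under dependence with no such structure. However, we will see that their methods cannot find effects well below the marginal standard error. Limits on the power of all procedures are known for independent statistics (Arias-Castro and Chen, 2017; Abraham et al., 2024), and Li and Fithian (2021) give covariance-specific limits for fixed-design knockoff filters. Two papers are closest in spirit to ours. Loper et al.\ (2023) bound the sign error rate of an arbitrary estimator by twice its expected disagreement with held-out signs, a bound that tends to one for weak effects. Brennan et al.\ (2020) show that weak effects can be counted from data too noisy to identify them, at a fourth-root scale that also appears below.

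In this paper we show that false discovery rate control is not subject to the marginal limit, and we find the limit that replaces it. The signs are proposed by a pilot estimate that may use the dependence freely, and they are then certified as a group. The main result identifies the sample size that any valid rule needs, as an explicit function of the coefficient and covariance matrices. For $m$ effects in sparse rows, it is smaller by a factor of order $m^{1/2}$ than the sample size needed to test one of them. Consequently the conditional variance can be exploited in full, with a guarantee free of sparsity assumptions, until $\sigma_{kk}\omega_{kk}$ reaches the order $m^{1/2}\log p$, and no further. We know of no earlier matching bounds for the power of false discovery rate control under arbitrary dependence. Several tools are borrowed. The certificate is a confidence ball in the manner of Li (1989) and Robins and van der Vaart (2006), built from U-statistics like those of Chen and Qin (2010). The lower bound uses mixtures as in Ingster and Suslina (2003), with a variance adjustment similar to that of Verzelen and Villers (2010).

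Section 2 states the problem and the limitation of existing rules. Section 3 presents the procedure, Section 4 the main theorems and Section 5 some examples. Section 6 summarizes, and all proofs are in the Appendix.

\section{Preliminaries}

We observe $n$ independent copies of $(x,y)\in\R^p\times\R^q$, stacked as the rows of $X$ and $Y$, where
\begin{equation}\label{eq:model}
y=B^Tx+e,\qquad x\sim N_p(0,\Psi),\qquad e\sim N_q(0,\Sigma),
\end{equation}
and $x$ and $e$ are independent. The matrix $B=(\beta_{jk})$ and the positive definite matrix $\Sigma=(\sigma_{kk'})$ are unknown, and $\Omega=(\omega_{kk'})=\Sigma^{-1}$. As in Cand\`es et al.\ (2018), the design covariance $\Psi$ is known, which permits inference for $p>n$ without sparsity. We write $\Theta=(\theta_{jj'})=\Psi^{-1}$. Fixed designs are treated in Section 4.

Entries of $B$ are indexed by $a=(j,k)$ and $a'=(j',k')$. Let $\cA=\{a:\beta_a\ne0\}$ and $m=|\cA|$. We write $\one_j$ for a coordinate vector, $\one_R$ for the indicator vector of a set $R$, and $\Lambda_{\max}$ for the largest eigenvalue. The standard normal distribution function and density are $\Phi$ and $\phi$.

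A \emph{rule}, possibly randomized, reports a set $\widehat R$ of entries and a sign $\hat s_a\in\{-1,1\}$ for each $a\in\widehat R$. Its false sign proportion and, when $m\ge1$, its power are
$$
\FSP=\frac{|\{a\in\widehat R:\hat s_a\beta_a\le0\}|}{|\widehat R|},\qquad
\frac1mE\big|\{a\in\widehat R:\hat s_a\beta_a>0\}\big|,
$$
with $0/0=0$. The rule has \emph{level} $\alpha$ if $E(\FSP)\le\alpha$ for all $B\in\R^{p\times q}$ and all $\Sigma$. This is control of the directional false discovery rate, and it implies control of the usual one. Let $\Pi_n(B,\Sigma)$ be the supremum of the power at $(B,\Sigma)$ over all rules of level $\alpha$. Throughout, $0<\eps\le\alpha\le1/4$, where $\eps$ is a tolerance.

The Cram\'er--Rao bound for $\beta_a$ is $\theta_{jj}\sigma_{kk}/n$, whatever the error correlations are. Measure each effect in units of this standard error by
$$
z_a=\frac{n^{1/2}|\beta_a|}{(\theta_{jj}\sigma_{kk})^{1/2}},\qquad \bar z=\frac1m\sum_{a\in\cA}z_a .
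$$

\begin{proposition}\label{prop:barrier}
(a) If $P(a\in\widehat R)\le\alpha$ whenever $\beta_a=0$, then the power is at most $\alpha+\bar z/2$.

(b) Let $(Z_a)$ be statistics whose joint law is unchanged by flipping the sign of $Z_a$ whenever $\beta_a=0$. Suppose that $\widehat R=\{a:Z_a\ge\hat t\}$ for some $\hat t>0$ with $|\{a:Z_a\le-\hat t\}|\le\alpha|\widehat R|$, and that the false discovery rate is at most $\alpha$. Then the power is at most $2\alpha+2\bar z+4m^{-1/2}$.
\end{proposition}

Part (a) covers familywise error control, the procedures of Benjamini and Hochberg (1995) and Benjamini and Yekutieli (2001) with any valid $p$-values, their analogue for valid $e$-values, and the calibrated procedure of Fithian and Lei (2022). Part (b) covers knockoff filters with any statistic. When $\bar z\to0$ and $m\to\infty$, none of them has limiting power above $2\alpha$, even if it is designed with knowledge of $B$ and $\Sigma$.

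\section{Proposed Methodology}

Let $\widetilde B=(\tb_a)$ be a pilot estimate with support $\widetilde\cA$, and let $R\subset\widetilde\cA$. A wrong sign forces $\beta_a/\tb_a\le0$, so
\begin{equation}\label{eq:key}
|\{a\in R:\tb_a\beta_a\le0\}|\ \le\ Q:=\sum_{a\in R}u_a^2,\qquad u_a=\beta_a/\tb_a-1 .
\end{equation}
No single $u_a$ can be estimated well without assumptions. The sum $Q$ can be, because the errors in its terms partly cancel.

Split the sample into three parts of size $N=\lfloor n/3\rfloor$, and compute $\widetilde B$ from the first part. On the other two parts form the residuals $\hat e_i=y_i-\widetilde B^Tx_i$. For $i$ in the third part, the vector
$$
W_i=\big((\Theta x_i)_j\,\hat e_{ik}/\tb_a\big)_{a\in R}
$$
has mean $u=(u_a)_{a\in R}$. Define the following averages over distinct indices:
\begin{equation}\label{eq:TF}
T=\mathop{\rm ave}\ W_{i_1}^TW_{i_2},\qquad
\widehat F=\mathop{\rm ave}\ \tfrac14\big\{(W_{i_1}-W_{i_2})^T(W_{i_3}-W_{i_4})\big\}^2 .
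\end{equation}
Our upper confidence bound for $Q$ is $\overline Q=2T+24(2\widehat F)^{1/2}/(\eps N)$.

The set $R$ should be large, but it should leave out entries that make $T$ too noisy. Let $\widehat V=N^{-1}\sum_i\hat e_i\hat e_i^T$ on the second part, let $t^2=8N^{-1}\log(16q^2/\eps)$, and put
$$
\widehat K_{aa'}=\theta_{jj'}^2\big(\widehat V_{kk'}^2+t^2\widehat V_{kk}\widehat V_{k'k'}\big)\big/\big(\tb_a^2\tb_{a'}^2\big),\qquad a,a'\in\widetilde\cA .
$$
With $\lambda=\alpha\eps^3/30000$, solve
\begin{equation}\label{eq:socp}
\max\Big\{\sum_av_a:\ v\in[0,1]^{\widetilde\cA},\ \ (v^T\widehat Kv)^{1/2}\le\lambda N|\widetilde\cA|\Big\}.
\end{equation}

\begin{center}
\begin{minipage}{0.88\textwidth}
\hrule\medskip
{\it Algorithm 1}:\\
{\it Step 1.} Compute any pilot $\widetilde B$ from the first part.\\
{\it Step 2.} Solve (\ref{eq:socp}) on the second part, and set $R=\{a:v_a\ge\eps/4\}$.\\
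{\it Step 3.} Report $\sign(\tb_a)$ for all $a\in R$ if $N\ge6000/\eps$ and $\overline Q\le\alpha|R|/2$. Otherwise report nothing.
\medskip\hrule
\end{minipage}
\end{center}

The matrix $\widehat K$ is positive semidefinite by the Schur product theorem, so (\ref{eq:socp}) is a second-order cone program. Steps 2 and 3 take polynomial time and never estimate $\Omega$. The pilot may be the estimate of Wang (2013), a local optimum of a penalized likelihood, or the result of another study. The numerical constants are conservative, and a sharply calibrated version of Step 3 is given in the proof of Theorem \ref{thm:exact}.

\section{Theoretical properties}

The first three theorems hold in finite samples, and they allow $p$ and $q$ to exceed $n$. The central quantity is
\begin{equation}\label{eq:nstar}
n^*(\pi)=\min_{R\subset\cA,\ |R|\ge\pi m}\ \frac1{|R|}\Big(\sum_{a,a'\in R}K_{aa'}\Big)^{1/2},\qquad
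K_{aa'}=\frac{\theta_{jj'}^2\sigma_{kk'}^2}{\beta_a^2\beta_{a'}^2},
\end{equation}
where $\pi\in[\eps,1]$ is the fraction of the signs to be discovered. For one entry it is the classical sample size $\theta_{jj}\sigma_{kk}/\beta_a^2$. For many entries it is a root mean square over all pairs, and it can be much smaller.

\begin{theorem}\label{thm:valid}
(Validity) For all $n,p,q,B,\Sigma$ and every pilot, Algorithm 1 satisfies $P(\FSP>\alpha/2)\le\eps/2$. In particular it has level $\alpha$.
\end{theorem}

\begin{theorem}\label{thm:main}
(Optimal sample size) Let $B\ne0$ and $\Sigma$ be arbitrary, and let $\pi\in[\eps,1]$.

(a) If $n\ge6000(\alpha\eps)^{-1}\max\{1,n^*(\pi)\}$, then $\Pi_n(B,\Sigma)\ge\pi-\eps$.

(b) If $n\le2^{-13}\eps^5n^*(\pi)$ and $B$ has at most $n^2$ nonzero rows, then $\Pi_n(B,\Sigma)\le\pi+3\alpha+2\eps$.
\end{theorem}

Part (b) applies even to a rule tailored to the true parameters. The next result shows that Algorithm 1 matches such a rule as soon as its pilot is accurate. Put $\Delta=B-\widetilde B$ and
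$$
\xi=\max_k\frac{(\Delta^T\Psi\Delta)_{kk}}{\sigma_{kk}},\qquad
D=\max_{a\in\cA}\sum_{a'\in\cA}\frac{\theta_{jj'}^2}{\theta_{jj}\theta_{j'j'}} .
$$
We use two conditions.
\begin{enumerate}
\item[(A1)] $\sum_{a\in\widetilde\cA}u_a^2+|\cA\setminus\widetilde\cA|\le\alpha\eps m/24$.
\item[(A2)] $D(\xi^2+t^2)\le1/4$.
\end{enumerate}
Condition (A1) asks for a small relative error on average, and it allows a small fraction of selection errors. In (A2), $D$ is the largest number of nonzero entries in a row of $B$ when $\Psi$ is diagonal. These conditions affect only the power.

\begin{theorem}\label{thm:adapt}
(Adaptation) There is an absolute constant $C$ with the following property. If $n\ge C\alpha^{-1}\eps^{-3}\max\{1,n^*(\pi)\}$, then, given any pilot that satisfies (A1) and (A2), Algorithm 1 has power at least $\pi-2\eps$.
\end{theorem}

Theorem \ref{thm:main} also holds for a fixed design of rank $p$ with $n\ge\lceil6000/\eps\rceil p$, on taking $\Theta=n(X^TX)^{-1}$; see the end of its proof. The case $p=1$ is multiple testing of Gaussian means with an arbitrary covariance matrix.

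We now include the cost of finding a pilot, which is where the conditional variance enters. Let $n\to\infty$, with $p,q,m,\Sigma$ and $b>0$ depending on $n$. Fix an integer $r\ge1$ and a constant $\kappa>0$, and let $\omega=\max_k\omega_{kk}$. Let $\cB(b)$ be the set of matrices with $m$ nonzero entries, each at least $b$ in absolute value, and at most $r$ of them in any row.
\begin{enumerate}
\item[(A3)] $\Psi=I$, all $\sigma_{kk}=1$, and $v^T\Omega v\ge\kappa\omega\|v\|_2^2$ whenever $\|v\|_1\le2r^{1/2}\|v\|_2$.
\item[(A4)] $p\to\infty$, $\max(q,m^2)\le p$, and $q+m\Lambda_{\max}(\Omega)\log p=o(n)$.
\end{enumerate}
Condition (A3) is a restricted eigenvalue condition that allows $\omega\to\infty$. The last part of (A4) ensures that separate Lasso fits are good enough to estimate $\Omega$.

\begin{theorem}\label{thm:minimax}
(Minimax threshold) Assume (A3) and (A4). There are $c,C>0$, depending only on $\alpha,\eps,r,\kappa$, such that the following hold for all large $n$.

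(a) If $nb^2\ge C(\omega^{-1}\log p+m^{-1/2})$, then Algorithm 1, with the polynomial-time pilot of Lemma \ref{lem:pilot}, has power at least $1-3\eps$ at every $B\in\cB(b)$.

(b) If $nb^2\le c(\omega^{-1}\log p+m^{-1/2})$, then every rule of level $\alpha$ has power at most $3\alpha+3\eps$ at some $B\in\cB(b)$.
\end{theorem}

The proof shows that the term $\omega^{-1}\log p$ is necessary even if $\Sigma$ is known and the level is required only on $\cB(b)$. The term $m^{-1/2}$ is thus the entire price of validity without sparsity. In contrast, the rules in Proposition \ref{prop:barrier} need $nb^2$ to stay away from zero. When the second term dominates, the optimal power can be found exactly. For $h>0$ define
$$
c_\alpha(h)=\inf_{x>\alpha/(1-\alpha)}\Big\{hx+\Phi^{-1}\Big(\frac{\alpha(1+x)}x\Big)\Big\}.
$$

\begin{theorem}\label{thm:exact}
(Exact optimal power) Let $\Psi=I$ and all $\sigma_{kk}=1$. Let the nonzero entries of $B$ equal $\pm b$ and lie in distinct rows. If $m\to\infty$, $m^{3/2}=o(n)$ and $nb^2(m/2)^{1/2}\to h\in[1,\infty)$, then
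$$
\Pi_n(B,\Sigma)\longrightarrow\Phi\big(c_\alpha(h)\big).
$$
If moreover (A3) and (A4) hold and $\omega/(m^{1/2}\log p)\to\infty$, this limit is attained uniformly over all such $B$ by a polynomial-time rule of level $\alpha$ that estimates $B$ and $\Sigma$ from the data.
\end{theorem}

\section{Examples}

Take $\Psi=I$, unit error variances, and nonzero coefficients equal to $\pm b$.

\subsection{Three dependence structures}

Suppose first that all error correlations equal $\rho\in[0,1)$. Then $(1-\rho)v^T\Omega v\ge\|v\|_2^2-\|v\|_1^2/q$ and $\Lambda_{\max}(\Omega)\le(1-\rho)^{-1}$. For $q\ge8r$, (A3) therefore holds with $\kappa=1/2$. Under (A4) the threshold is $nb^2\asymp(1-\rho)\log p+m^{-1/2}$.

An unbounded gain is also possible when the conditional graph has bounded degree. Let $A$ be the adjacency matrix of a vertex-transitive $d$-regular graph on $q\ge8r$ vertices whose second eigenvalue is at most $d/2$. Let $\Omega$ be proportional to $(1+\delta)I-A/d$. Since $v^TAv/d\le\|v\|_2^2/2+\|v\|_1^2/(2q)$, (A3) holds with $\kappa=1/4$, while $\omega\ge1/(q\delta)$ is arbitrarily large for small $\delta$.

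Finally, return to equal correlations, and let all $m$ effects belong to one covariate. Then $n^*(\pi)\ge\rho/b^2$. However large $m$ is, no valid rule finds effects much smaller than $(\rho/n)^{1/2}$. For a single covariate, then, the gain from removing a common factor depends essentially on assuming sparsity.

\subsection{The limiting power}

The table evaluates Theorem \ref{thm:exact} at $\alpha=0.1$. It also shows the value of $z_a$ that corresponds to each $h$ when $m=5000$, and the resulting bound in Proposition \ref{prop:barrier}(a). These are values of the formulas, not simulation results.
\begin{center}
\begin{tabular}{lcccc}
\hline
$h$ & 1 & 2 & 5 & 10\\
\hline
Limiting optimal power & .49 & .66 & .89 & .99\\
Effect in standard errors & .14 & .20 & .32 & .45\\
Bound for rules that test each entry & .17 & .20 & .26 & .32\\
\hline
\end{tabular}
\end{center}

\section{Summary}

The gain from conditioning on other responses cannot be guaranteed for one coefficient without assumptions, but it can be guaranteed for a list of signs. The sample size needed is $n^*(\pi)$, up to constants, and this leads to a minimax threshold and an exact limit for the optimal power. The guarantee concerns the list and not any particular entry on it. Several questions remain. The dependence on $\alpha$ and $\eps$ in Theorem \ref{thm:main} is not optimized, and the lower bounds concern the directional error rate. The pilot in Theorem \ref{thm:minimax} uses $q=o(n)$, although Theorems \ref{thm:valid}--\ref{thm:adapt} do not.

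\section*{Appendix}

\noindent{\bf Proof of Proposition \ref{prop:barrier}:} For $a\in\cA$ let $B^{(a)}=B-\beta_a\Theta\one_j\one_k^T\Sigma/(\theta_{jj}\sigma_{kk})$. Its entry $a$ is zero. The Kullback--Leibler divergence between the laws of the data under $B$ and $B^{(a)}$ is $z_a^2/2$, so their total variation distance is at most $z_a/2$ by Pinsker's inequality. Hence $P(a\in\widehat R)\le\alpha+z_a/2$, which gives (a).

For (b), let $g\in[-1,1]$ be any function of the absolute values of all the statistics and of the signs other than that of $Z_a$. Then $g\sign(Z_a)$ has mean zero under $B^{(a)}$, and so it has mean at most $z_a$ under $B$. Order $\cA$ by decreasing $|Z_a|$, breaking ties by index. Let $d_a$ be the conditional mean of $\sign(Z_a)$ given all absolute values and the earlier signs. Taking $g=\sign(d_a)$ gives $E|d_a|\le z_a$. Let $M\ge0$ be the largest partial sum of the ordered signs. Doob's inequality, applied to the martingale with increments $\sign(Z_a)-d_a$, gives $EM\le m\bar z+2m^{1/2}$.

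Except with probability $2\alpha$, the false discovery proportion is at most $1/2$. Then $|\widehat R|\le2|\widehat R\cap\cA|$, and $M\ge|\widehat R\cap\cA|-\alpha|\widehat R|\ge|\widehat R\cap\cA|/2$. This proves (b).

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:valid}:} Condition on $\widetilde B$ and $R$. We may assume $R\ne\emptyset$ and $N\ge6000/\eps$. Let $V=\Sigma+\Delta^T\Psi\Delta$ be the covariance of $\hat e_i$, let $\Gamma$ be the covariance of $W_i$, and put $F=\|\Gamma\|_F^2$ and $f=F^{1/2}/N$. For a $q\times q$ matrix $M$ write
$$
G(M)=\big(\theta_{jj'}M_{kk'}/(\tb_a\tb_{a'})\big)_{a,a'\in R}.
$$
By Lemma \ref{lem:moments} below, $\var(T)\le4Qf+3f^2$. By Chebyshev's inequality, except with probability $\eps/4$,
$$
|T-Q|\le4(Qf/\eps)^{1/2}+(12/\eps)^{1/2}f\le Q/2+12f/\eps .
$$
Likewise $|\widehat F-F|\le F/2$ except with probability $1296/N\le\eps/4$. The lemma also gives $F^{1/2}\le2\|G(V)\|_F$. Therefore, with probability at least $1-\eps/2$,
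\begin{equation}\label{eq:cert}
Q\ \le\ \overline Q\ \le\ 3Q+66f/\eps\ \le\ 3Q+132\|G(V)\|_F/(\eps N).
\end{equation}
On this event, (\ref{eq:key}) shows that any report has $\FSP\le\overline Q/|R|\le\alpha/2$. Thus $E(\FSP)\le\alpha/2+\eps/2\le\alpha$. The argument applies to any $\widetilde B$ and $R$ that are independent of the third part.

\begin{lemma}\label{lem:moments}
(i) $G(\Sigma)\preceq\Gamma\preceq G(\Sigma)+2G(\Delta^T\Psi\Delta)\preceq2G(V)$.

(ii) $ET=Q$ and $\var(T)=4u^T\Gamma u/N+2F/\{N(N-1)\}$.

(iii) $E\{(W_1-u)^T(W_2-u)\}^4\le225F^2$, $E\widehat F=F$ and $\var(\widehat F)\le324F^2/N$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:moments}:} A linear functional $c^TW$ equals $x^T\Theta Ae+x^T\Theta A\Delta^Tx$, where $A_a=c_a/\tb_a$ on $R$ and $A_a=0$ elsewhere. The two terms are uncorrelated. The first has variance $\tr(A^T\Theta A\Sigma)=c^TG(\Sigma)c$. The second has variance at most $2\|\Theta^{1/2}A\Delta^T\Psi^{1/2}\|_F^2=2c^TG(\Delta^T\Psi\Delta)c$. This proves (i). Part (ii) follows from the orthogonal decomposition
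\begin{equation}\label{eq:hoeff}
T-Q=\frac2N\sum_iu^T(W_i-u)+\frac1{N(N-1)}\sum_{i\ne l}(W_i-u)^T(W_l-u).
\end{equation}

For (iii), each $c^TW$ is a Gaussian quadratic form, so its kurtosis is at most 15, and that of $c^T(W_1-W_2)$ is at most 9. Let $U,U'$ be independent copies of a centred vector with covariance $S$ whose linear functionals have kurtosis at most $\nu$. Then
$$
E(U^TU')^4\le\nu E(U^TSU)^2\le\nu^2\|S\|_F^4,
$$
where the last step is Minkowski's inequality in an eigenbasis of $S$. This gives the first claim. It also shows that the kernel of $\widehat F$, whose mean is $F$, has second moment at most $81F^2$. The variance of a U-statistic of order four is at most $4/N$ times that of its kernel, which completes the proof.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:main}:} For (a), apply Step 3 with the constant pilot $\widetilde B=B$ and a set $R$ attaining (\ref{eq:nstar}). This rule has level $\alpha$. At $(B,\Sigma)$ we have $Q=0$ and $\|G(V)\|_F=|R|n^*(\pi)$. Since $N\ge n/4$, (\ref{eq:cert}) shows that the rule reports $R$ with probability at least $1-\eps/2$.

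For (b), we may assume $\pi+\eps<1$. We construct a random perturbation of $B$ that is hard to detect and leaves most signs undetermined. Matrices are vectorized by rows. For $a\in\cA$ put
$$
\ell_a=(\Theta^{1/2}\one_j)\otimes(\Sigma^{1/2}\one_k)/|\beta_a|,
$$
so that $K_{aa'}=(\ell_a^T\ell_{a'})^2$.

\medskip
\emph{The perturbation.} Let $v$ minimize $v^TKv$ over $v\in[0,1]^{\cA}$ with $\sum_av_a=(\pi+\eps)m$. The set $\cA_0=\{a:v_a=1\}$ has at most $(\pi+\eps)m$ elements. The set $\{a:v_a\ge\eps\}$ has at least $\pi m$ elements, and $K$ has nonnegative entries, so $(v^TKv)^{1/2}\ge\eps\pi m\,n^*(\pi)$. If $v_a<1$ and $v_{a'}>0$, optimality gives $(Kv)_a\ge(Kv)_{a'}$. Averaging over $a'$ with weights $v_{a'}$ yields $(Kv)_a\ge v^TKv/\{(\pi+\eps)m\}$ for $a\in\cA\setminus\cA_0$. Put $\eta=\eps^2/256$ and
$$
M=\frac{\eta}{n(v^TKv)^{1/2}}\sum_{a\in\cA}v_a\ell_a\ell_a^T .
$$
Then $\|M\|_F=\eta/n$. Since $\pi\ge\eps$, for $a\in\cA\setminus\cA_0$ we have
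\begin{equation}\label{eq:sa}
s_a^2:=\ell_a^TM\ell_a=\frac{\eta(Kv)_a}{n(v^TKv)^{1/2}}\ge\frac{\eta\eps n^*(\pi)}{2n}\ge\frac{16}{\eps^2}.
\end{equation}

Let $\Xi$ be a $p\times q$ matrix with ${\rm vec}(\Xi)\sim N(0,M)$. Write $M_{jj'}$ for the $q\times q$ blocks of $M$, and let $S=E(\Xi^T\Xi)=\sum_jM_{jj}$. The columns of $\Xi$ lie in a fixed subspace of dimension at most $n^2$. In an orthonormal basis adapted to this subspace, at most $n^2$ diagonal blocks are nonzero, and hence $\|S\|_F\le n\|M\|_F=\eta$. Let $P'$ and $E'$ refer to data generated from the random parameter
$$
B'=B+\Theta^{1/2}\Xi\Sigma^{1/2},\qquad \Sigma'=\Sigma^{1/2}(I-S)\Sigma^{1/2}\succ0 .
$$

\emph{The perturbation is hard to detect.} Let $\bar X=X\Theta^{1/2}$, which has independent standard normal entries, and let $\bar Y=(Y-XB)\Sigma^{-1/2}$. Given $X$, the vector ${\rm vec}(\bar Y)$ is $N(0,I)$ under $(B,\Sigma)$. Under $P'$ it is $N(0,I+H)$, where
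$$
H=(\bar X\otimes I_q)M(\bar X\otimes I_q)^T-I_n\otimes S\succeq-\eta I .
$$
Block $(i,i')$ of $H$ is $\sum_{j,j'}\{\bar x_{ij}\bar x_{i'j'}-E(\bar x_{ij}\bar x_{i'j'})\}M_{jj'}$. Its expected squared Frobenius norm is $\|M\|_F^2$ if $i\ne i'$, and at most $2\|M\|_F^2$ if $i=i'$. Thus $E\|H\|_F^2\le n(n+1)\eta^2/n^2\le2\eta^2$. Since $s-\log(1+s)\le s^2$ for $s\ge-1/2$, the Kullback--Leibler divergence is at most $\eta^2$. The two laws of the data are therefore within $\eta$ in total variation.

\medskip
\emph{The signs stay undetermined.} Fix $a\in\cA\setminus\cA_0$. Under $P'$, the variable $U_a=(\beta'_a-\beta_a)/|\beta_a|=\ell_a^T{\rm vec}(\Xi)$ is $N(0,s_a^2)$. Its posterior law is $N(\mu_a,\tau_a^2)$, with $\tau_a\le s_a$. Given $X$, its covariance with ${\rm vec}(\bar Y)$ is $(\bar X\otimes I_q)M\ell_a$. As $(I+H)^{-1}\preceq2I$,
$$
E'\mu_a^2=E'(s_a^2-\tau_a^2)\le2n\|M\ell_a\|_2^2\le2\eta s_a^2 .
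$$
Put $w_a=\min\{1,(1+|\mu_a|)/\tau_a\}$. Each sign of $\beta'_a$ has posterior probability at least $\Phi\{-(1+|\mu_a|)/\tau_a\}\ge(1-w_a)/2$. Markov's inequality gives $P'(\tau_a<s_a/2)\le8\eta/3$. By (\ref{eq:sa}),
$$
E'w_a\le8\eta/3+2/s_a+2(2\eta)^{1/2}\le7\eps/8 .
$$
Set $w_a=1$ on $\cA_0$, and let $w=\sum_{a\in\cA}w_a$. Then $E'w\le(\pi+15\eps/8)m$.

\medskip
\emph{Conclusion.} Take any rule of level $\alpha$, and let $L=|\widehat R\cap\cA|$. Under $P'$, its posterior expected number of false signs is at least $(L-w)_+/2$. Its level at every $(B',\Sigma')$ thus gives $E'\{(L-w)_+/|\widehat R|\}\le2\alpha$. Its level at $(B,\Sigma)$ and the total variation bound give $E'\{(|\widehat R|-L)/|\widehat R|\}\le\alpha+\eta$. The function $s\mapsto(s-w)_+/s$ is nondecreasing and $L\le\min(m,|\widehat R|)$, so
$$
3\alpha+\eta\ \ge\ E'\frac{(|\widehat R|-w)_+}{|\widehat R|}\ \ge\ E'\frac{L-w}m .
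$$
Hence the power at $(B,\Sigma)$ is at most $E'L/m+\eta\le\pi+3\alpha+15\eps/8+2\eta\le\pi+3\alpha+2\eps$.

\medskip
\emph{Fixed designs.} Here $\bar X^T\bar X=nI$. In (b) take $\Sigma'=\Sigma$, so that $H\succeq0$ and $\|H\|_F=\eta$; the rest is unchanged. In (a) let $N=\lceil6000/\eps\rceil$, let $\widehat B$ be the least squares estimate, and put $E_1=\widehat B-B$. The residuals supply $n-p$ independent $N_q(0,\Sigma)$ vectors, and hence $N-1$ further independent copies $E_2,\ldots,E_N$ of $E_1$. Let $O$ be an orthogonal matrix whose first column has all entries $N^{-1/2}$. The matrices $\widehat B+N^{1/2}\sum_{l\ge2}O_{il}E_l$, for $i\le N$, are independent and Gaussian, with mean $B$ and covariance $(N/n)\Theta\otimes\Sigma$. Form $W_i$ from them by subtracting $\tb_a$ and dividing by $\tb_a$. Parts (ii) and (iii) of Lemma \ref{lem:moments} still hold, now with $f=\|G(\Sigma)\|_F/n$, and (a) follows as before.

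\bigskip
\noindent{\bf Proof of Theorem \ref{thm:adapt}:} Since $D\ge1$, (A2) gives $\xi,t\le1/2$. By Lemma \ref{lem:cov} below, with probability at least $1-\eps/4$ we have $|\widehat V_{kk'}-V_{kk'}|\le t(V_{kk}V_{k'k'})^{1/2}$ for all $k,k'$. Also $|V_{kk'}-\sigma_{kk'}|\le\xi(\sigma_{kk}\sigma_{k'k'})^{1/2}$. On this event,
\begin{equation}\label{eq:sand}
\tfrac18V_{kk'}^2\le\widehat V_{kk'}^2+t^2\widehat V_{kk}\widehat V_{k'k'}\le2V_{kk'}^2+5t^2V_{kk}V_{k'k'}\le4\sigma_{kk'}^2+20(\xi^2+t^2)\sigma_{kk}\sigma_{k'k'} .
\end{equation}
Let $\delta=\alpha\eps/24$. Each $a\in\widetilde\cA\setminus\cA$ has $u_a^2=1$, so (A1) gives $\big||\widetilde\cA|-m\big|\le\delta m$. Let $R^*$ attain (\ref{eq:nstar}), and put $R_0=\{a\in R^*\cap\widetilde\cA:|\beta_a|\le2|\tb_a|\}$. By (A1), $|R_0|\ge(\pi-\delta)m$. The definition of $D$ and the inequality $2(K_{aa}K_{a'a'})^{1/2}\le K_{aa}+K_{a'a'}$ give
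$$
\sum_{a,a'\in R^*}\frac{\theta_{jj'}^2\sigma_{kk}\sigma_{k'k'}}{\beta_a^2\beta_{a'}^2}\le D\sum_{a\in R^*}K_{aa}.
$$
By (\ref{eq:sand}) and (A2), therefore,
$$
\one_{R_0}^T\widehat K\one_{R_0}\le16(4+5)\one_{R^*}^TK\one_{R^*}\le\{12m\,n^*(\pi)\}^2 .
$$
For a large enough $C$ we have $N\ge24n^*(\pi)/\lambda$ and $N\ge6000/\eps$. Then $\one_{R_0}$ is feasible in (\ref{eq:socp}), so
$$
|R|\ge|R_0|-\eps|\widetilde\cA|/4\ge(\pi-\eps/2)m\ge\eps m/2 .
$$
The entries of $\widehat K$ are nonnegative and $\one_R\le4v/\eps$. By (\ref{eq:sand}), $\|G(V)\|_F\le3(\one_R^T\widehat K\one_R)^{1/2}\le24\lambda Nm/\eps$. Also $Q\le\delta m$. On the event (\ref{eq:cert}),
$$
\overline Q\le3\delta m+3168\lambda m/\eps^2\le\alpha\eps m/4\le\alpha|R|/2 .
$$
So with probability at least $1-\eps$, the algorithm reports at least $|R|-Q\ge(\pi-\eps)m$ correct signs.

\begin{lemma}\label{lem:cov}
Let $(U,U')$ be centred and jointly Gaussian with unit variances. For $0<t<1$, the average of $N$ independent copies of $UU'$ differs from its mean by more than $t$ with probability at most $4\exp(-Nt^2/8)$.
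\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:cov}:} If the correlation is $\rho$, then $UU'$ has the law of $\frac{1+\rho}2g_1^2-\frac{1-\rho}2g_2^2$ for independent standard normal $g_1,g_2$. Apply the bound $P(|\chi_N^2/N-1|>t)\le2\exp(-Nt^2/8)$ to both terms.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:minimax}:} For $B\in\cB(b)$ we have $D\le r$ and $n^*(1)\le(r/m)^{1/2}b^{-2}$. Apply Lemma \ref{lem:pilot} below with $n_0=N$. If $C$ is large, then (A1) holds with probability tending to one. On the same event $\xi=O(m\log p/n)\to0$, and $t\to0$, so (A2) holds. Theorem \ref{thm:adapt} with $\pi=1$ gives (a).

In (b), either $nb^2\le2cm^{-1/2}$ or $nb^2\le2c\,\omega^{-1}\log p$. In the first case, take $m$ entries equal to $b$ in distinct rows. Then $n^*(\eps)=m^{-1/2}b^{-2}$, and Theorem \ref{thm:main}(b) with $\pi=\eps$ applies for small $c$.

In the second case, form $m$ disjoint groups of $L=\lfloor p/m\rfloor$ rows. Draw $j_g$ uniformly from group $g$, independently over $g$, and let $B=b\sum_g\one_{j_g}\one_1^T$. Let $R_g$ be the set of rows $j$ in group $g$ with $(j,1)\in\widehat R$, and let $\mathcal E_g=\{j_g\in R_g,\ |R_g|\le L^{1/2}\}$. If the data are generated without the $g$th entry, they are independent of $j_g$, and $\mathcal E_g$ has probability at most $L^{-1/2}$. The Kullback--Leibler divergence between the two joint laws of the data and the locations is $nb^2\omega_{11}/2$. Data processing gives
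$$
P(\mathcal E_g)\le(nb^2\omega+2\log2)/\log L\le4c+o(1).
$$
If $|\widehat R|\le mL^{1/4}$, at most $mL^{-1/4}$ groups have $|R_g|>L^{1/2}$. Otherwise $\FSP\ge1-L^{-1/4}$, which has probability at most $\alpha+o(1)$. The average power is thus at most $\alpha+4c+o(1)$, and (b) follows.

\begin{lemma}\label{lem:pilot}
Assume (A3), and (A4) with $n_0$ in place of $n$. There is a polynomial-time estimate $\widetilde B$ based on $n_0$ observations, and a constant $C_1=C_1(r,\kappa)$, with the following property. Let $\delta_n=C_1\{\log p/(n_0\omega)\}^{1/2}$. If $b>2\delta_n$, then with probability tending to one, uniformly over $\cB(b)$, we have $\widetilde\cA=\cA$ and $\max_a|\tb_a-\beta_a|\le\delta_n$. In particular $\max_{a\in\cA}|u_a|\le2\delta_n/b$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:pilot}:} Use three folds of size $N_0=\lfloor n_0/3\rfloor$. Each event below has probability tending to one uniformly.

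On the first fold, let $B^0$ consist of separate Lasso fits with penalty of order $(\log p/N_0)^{1/2}$. For a standard Gaussian design with $m\log p=o(N_0)$, a column with $s\le m$ nonzero entries has squared error $O(s\log p/N_0)$, simultaneously over the columns (Bickel et al., 2009; Raskutti et al., 2010). Hence $\|B-B^0\|_F^2=o\{1/\Lambda_{\max}(\Omega)\}$. The covariance $V^0$ of $e^0=y-(B^0)^Tx$ then satisfies $\Sigma\preceq V^0\preceq2\Sigma$.

On the second fold, let $\widehat\Omega^{-1}$ be the sample covariance of $e^0$. Since $q=o(N_0)$, we have $V^0/2\preceq\widehat\Omega^{-1}\preceq2V^0$. Therefore $\Omega/4\preceq\widehat\Omega\preceq2\Omega$ and $\widehat\Omega V^0\widehat\Omega\preceq2\widehat\Omega$. Let $\hat\omega$ be the largest diagonal entry of $\widehat\Omega$, so that $\omega/4\le\hat\omega\le2\omega$.

On the third fold, let $Z=B^0+N_0^{-1}\sum_ix_i(e_i^0)^T$. Entry $(j,k)$ of $(Z-B)\widehat\Omega$ is the centred sample covariance of covariate $j$ with $(\widehat\Omega e^0)_k$. The latter is a multiple of the residual of response $k$ adjusted for the other residuals, as in Wang (2013), and its variance is at most $2\hat\omega$. By Lemma \ref{lem:cov}, all these entries are at most $\tau=(48\hat\omega\log p/N_0)^{1/2}$ in absolute value.

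Estimate row $j$ of $B$ by the Dantzig selector (Cand\`es and Tao, 2007), which minimizes $\|\gamma\|_1$ subject to $\|\widehat\Omega(Z^T\one_j-\gamma)\|_\infty\le\tau$. The true row is feasible, so the error $v$ satisfies $\|v\|_1\le2r^{1/2}\|v\|_2$. By (A3),
$$
\kappa\hat\omega\|v\|_2^2/8\le v^T\widehat\Omega v\le2\tau\|v\|_1\le4\tau r^{1/2}\|v\|_2 .
$$
Thus $\|v\|_2\le\hat\delta:=32\tau r^{1/2}/(\kappa\hat\omega)$, and $\hat\delta\le\delta_n$ for a suitable $C_1$. Setting to zero all entries of absolute value at most $\hat\delta$ gives $\widetilde B$.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:exact}:} The function $c_\alpha$ is finite and concave, and hence continuous. For $x\ge1$, the number $y=\alpha(1+x)/x$ is at most $1/2$, so $\phi(\Phi^{-1}(y))\ge y/2$. The expression defining $c_\alpha(h)$ then has derivative at least $h-2/\{x(1+x)\}\ge0$. For $h\ge1$, the infimum may therefore be restricted to $x\le1$.

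\medskip
\emph{Upper bound on the power.} Fix $\alpha/(1-\alpha)<x\le1$. Let $\zeta_a$, $a\in\cA$, be independent, equal to $-1$ with probability $x/(1+x)$ and to $x$ otherwise. They have mean zero and variance $x$. Keep $\Sigma$ fixed, and put
$$
B'=B+\sum_{a\in\cA}\beta_a\zeta_a\one_j\one_k^T\Sigma .
$$
The log-likelihood ratio of $B'$ to $B$ is $\zeta^Tg-\zeta^TA\zeta/2$, where
$$
g_a=\beta_a\{X^T(Y-XB)\}_{jk},\qquad A_{aa'}=\beta_a\beta_{a'}(X^TX)_{jj'}\sigma_{kk'} .
$$
For $m\le n$, $A$ is almost surely positive definite. With $Z=A^{-1/2}g$, the pair $(X,Z)$ is sufficient for $\zeta$, and $Z\sim N(A^{1/2}\zeta,I)$ given $X$ and $\zeta$. We may thus regard any rule as a randomized function of $(X,Z)$.

Let $\mu^2=nb^2$, so that $EA=\mu^2I$ and $E\|A-\mu^2I\|_F^2\le2nm^2b^4$. Let $P_1$ be the law of $(\zeta,X,Z)$ with $A^{1/2}$ replaced by $\mu I$. The Kullback--Leibler divergence between the actual law and $P_1$ is
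$$
\frac x2E\|A^{1/2}-\mu I\|_F^2\le\frac x{2\mu^2}E\|A-\mu^2I\|_F^2\le m^2b^2=O(m^{3/2}/n)\to0 .
$$
Under $P_1$ we have $\mu\max_a|Z_a|\to0$ in probability, since $\mu\asymp m^{-1/4}$. So the posterior probability of $\zeta_a=-1$ tends to $x/(1+x)$, uniformly in $a$. For $a\in\cA$, this event makes $\beta'_a=0$. Every other entry of $B'$ is a fixed multiple of some $\zeta_a$, or zero. As $x\le1$, any reported sign is false with posterior probability at least $x/(1+x)-o_P(1)$, uniformly over the entries. A rule of level $\alpha$ therefore satisfies
$$
P_1(\widehat R\ne\emptyset)\le\alpha(1+x)/x+o(1).
$$

Let $P_0$ be the law at $B$, under which $Z\sim N(0,I)$ independently of $X$. The likelihood ratio of $(X,Z)$ under $P_1$ and $P_0$ is $\prod_a\{1+l(Z_a)\}$, where $1+l(z)=E\exp(\mu\zeta_az-\mu^2\zeta_a^2/2)$. Under $P_0$, $l(Z_a)$ has mean zero, and a Taylor expansion shows that it equals $\mu^2x(Z_a^2-1)/2$ up to $O(\mu^3)$ in $L^3$. Since $m\mu^4/2\to h^2$ and $m\mu^6\to0$, the log-likelihood ratio converges in law to $N(-h^2x^2/2,h^2x^2)$. The Neyman--Pearson lemma now gives
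$$
\limsup P_0(\widehat R\ne\emptyset)\le\Phi\big\{hx+\Phi^{-1}(\alpha(1+x)/x)\big\}.
$$
The power is at most $P_0(\widehat R\ne\emptyset)$. Minimizing over $x$ gives $\limsup\Pi_n\le\Phi(c_\alpha(h))$.

\medskip
\emph{A calibrated rule.} Fix $0<\eta<1/h$ and a positive sequence $\gamma_n\to0$. Compute a pilot from $n_0=o(n)$ observations, and let $R=\widetilde\cA$. Report nothing unless $R$ is nonempty and its entries lie in distinct rows. From the other $N=n-n_0$ observations compute $T$, $\widehat F$, $\widehat V$ and
$$
\hat h=\frac{N|R|}{(2\widehat F)^{1/2}},\qquad \overline W=\frac1{N|R|}\sum_i\sum_{a\in R}W_{ia},\qquad \hat d=\max_{a\in R}\frac{\widehat V_{kk}}{\tb_a^2}.
$$
Report the pilot's signs if and only if
\begin{equation}\label{eq:sharp}
\eta\le\hat h\le1/\eta,\qquad \hat d\le\gamma_n\widehat F^{1/2},\qquad |\overline W|\le\gamma_n,\qquad \hat hT/|R|\le c_\alpha(\hat h)-\eta .
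\end{equation}
Let $x_n=Q/|R|$, and let $\bar u$ be the average of the $u_a$. The indicator of $u_a\le-1$ is at most $(x_n-u_a)^2/(1+x_n)^2$. This sharpens (\ref{eq:key}), as in Cantelli's inequality, to
\begin{equation}\label{eq:cant}
\FSP\le x_n/(1+x_n)+|\bar u|/2 .
\end{equation}

\emph{Its level.} We claim that the rule has level $\alpha$ for all large $n$. Otherwise there is a subsequence of parameters and fixed pilot values with $E(\FSP)>\alpha$. Along it, (\ref{eq:sharp}) holds with probability above $\alpha$. By Lemma \ref{lem:moments}, $\widehat F/F\to1$ in probability. Passing to a further subsequence, $N|R|/(2F)^{1/2}\to h'\in[\eta,1/\eta]$ and $x_n\to x\in[0,\infty]$.

The matrix $G(V)$ is diagonal, and with probability tending to one, $\hat d$ is at least half of its largest entry. The second condition in (\ref{eq:sharp}) and Lemma \ref{lem:moments}(i) therefore give $\Lambda_{\max}(\Gamma)=o(F^{1/2})=o(N|R|)$. Hence $\var(\overline W)\to0$, and the third condition gives $\bar u\to0$. Moreover, after division by $|R|$, the first term in (\ref{eq:hoeff}) has variance $o(x_n)$, and the second has bounded variance. If $x=\infty$, then $T/|R|\to\infty$ in probability, contradicting the fourth condition. So $x<\infty$, and the first term in (\ref{eq:hoeff}) is negligible.

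For the second term we use Theorem 1 of Hall (1984). It states that a degenerate U-statistic with kernel $H_n$ is asymptotically normal if
$$
\frac{EG_n^2(W_1,W_2)+N^{-1}EH_n^4(W_1,W_2)}{\{EH_n^2(W_1,W_2)\}^2}\to0,\qquad G_n(w,w')=E\{H_n(W,w)H_n(W,w')\}.
$$
Here $EH_n^2=F$, $EG_n^2=\tr(\Gamma^4)=o(F^2)$ and $EH_n^4\le225F^2$. Thus $\hat hT/|R|$ converges in law to $N(h'x,1)$. By (\ref{eq:cant}) and the definition of $c_\alpha$,
$$
\limsup E(\FSP)\le\frac x{1+x}\Phi\{c_\alpha(h')-\eta-h'x\}<\alpha .
$$
This contradiction proves the claim.

\medskip
\emph{Its power.} Let $B$ be as in the theorem, and suppose that $\widetilde\cA=\cA$ and $\max_a|u_a|\le\rho_n\to0$. Then $\|\Delta\|_F^2=o(mb^2)\to0$. By Lemma \ref{lem:moments}(i), all eigenvalues of $\Gamma$ are $\{1+o(1)\}b^{-2}$. It follows that $\hat h\to h$ in probability, $\hat d/\widehat F^{1/2}=O_P(m^{-1/2})$ and $|\overline W|\le\rho_n+O_P(m^{-1/4})$. Choose $\gamma_n$ with $\rho_n+m^{-1/4}=o(\gamma_n)$. Since $x_n\to0$, the normal limit above shows that the power tends to $\Phi\{c_\alpha(h)-\eta\}$.

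The constant pilot $\widetilde B=B$ now gives $\liminf\Pi_n\ge\Phi(c_\alpha(h))$, as $\eta$ is arbitrary. Under the additional assumptions, $nb^2\omega/\log p\to\infty$. We can then choose $n_0=o(n)$ so that Lemma \ref{lem:pilot} applies with $\rho_n=2\delta_n/b\to0$. Using that pilot, and letting $\eta$ tend to zero slowly enough, proves the last assertion.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=0pt}
\item Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. {\it Ann. Statist.} 52.
\item Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. {\it Electron. J. Stat.} 11.
\item Aschard, H. et al. (2015). Adjusting for heritable covariates can bias effect estimates in genome-wide association studies. {\it Am. J. Hum. Genet.} 96.
\item Barber, R. F. and Cand\`es, E. (2015). Controlling the false discovery rate via knockoffs. {\it Ann. Statist.} 43.
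\item Barber, R. F. and Cand\`es, E. (2019). A knockoff filter for high-dimensional selective inference. {\it Ann. Statist.} 47.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. {\it J. R. Stat. Soc. B} 57.
\item Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. {\it Ann. Statist.} 29.
\item Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. {\it Ann. Statist.} 37.
\item Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. {\it ICML}.
\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold. {\it J. R. Stat. Soc. B} 80.
\item Cand\`es, E. and Tao, T. (2007). The Dantzig selector. {\it Ann. Statist.} 35.
\item Chen, S. and Banerjee, A. (2017). Alternating estimation for structured high-dimensional multi-response models. {\it NeurIPS}.
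\item Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\it Ann. Statist.} 38.
\item Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. {\it J. Amer. Statist. Assoc.} 107.
\item Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. {\it Ann. Statist.} 50.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it J. Multivariate Anal.} 14.
\item Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. {\it Ann. Statist.} 38.
\item Ingster, Y. and Suslina, I. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.
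\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. {\it Ann. Statist.} 17.
\item Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
\item Loper, J., Solomon, N. and Regier, J. (2023). Improving accuracy in cell-perturbation experiments by leveraging auxiliary information. arXiv:2307.11686.
\item Molstad, A. (2022). New insights for the multivariate square-root lasso. {\it J. Mach. Learn. Res.} 23.
\item Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. {\it J. Mach. Learn. Res.} 11.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. {\it Ann. Statist.} 34.
\item Rothman, A., Levina, E. and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. {\it J. Comput. Graph. Statist.} 19.
\item Verzelen, N. and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. {\it Ann. Statist.} 38.
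\item Wang, J. (2013). Joint estimation of sparse multivariate regression and conditional graphical models. arXiv:1306.4410.
\item Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. {\it J. R. Stat. Soc. B} 84.
\item Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. {\it J. Amer. Statist. Assoc.} 57.
\end{list}

\end{document}
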